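\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathcal R}

\title{The Price of Determinism in Leave-One-Out Prediction\\ with Sequential Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic proper leave-one-out prediction on $n$ labels when each of $M$ experts may use the labels that precede the held-out one. For experts with fixed predictions, Gao and Qian showed that deterministic rules attain the randomized minimax rate, uniformly over continuous nondecreasing losses of the absolute error. We show that this fails for sequential experts. Two of them can force every deterministic rule to lose twice as much as the better one. For the absolute loss capped at $\tau$, the worst-case minimax excess loss is of order
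\[
 \tau\min\Bigl\{1,\ \sqrt{\frac{\log M}{n}}+\frac{\log\log(16/\tau)}{n}\Bigr\},
\]
and randomized rules do not pay the last term. Over losses with maximum one and Lipschitz constant $\Lambda$, the minimax excess loss tends to zero exactly when $\log(M\Lambda)=o(n)$. For a single continuous loss it can decay arbitrarily slowly.
\end{abstract}

\section{Introduction}

Suppose that $M$ forecasting algorithms are run along a sequence of $n$ responses in $[0,1]$, each predicting a response from the ones before it. One response is now removed. A learner who sees all the others can recompute the $M$ forecasts of the missing response and must adopt one of them. When every response takes its turn at being removed, can a deterministic learner do almost as well as the best algorithm?

Cover~\cite{cover} observed that a deterministic learner who sees only the past cannot do so. It can be made to err in every round while one of two constant experts errs in at most half of the rounds. Randomization removes this factor two, as in the weighted majority algorithm of Littlestone and Warmuth~\cite{LW}. In leave-one-out (LOO) prediction, the later responses can take the place of random bits. This principle goes back to the one-inclusion rule of Haussler, Littlestone, and Warmuth~\cite{HLW}. For binary classes of VC dimension $d$, Mathiasen, Qian, and Zhivotovskiy~\cite{MQZ} gave a deterministic rule with $L+O(\sqrt{Ld}+d)$ mistakes when the best classifier makes $L$.

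Gao and Qian~\cite{GQ} carried the principle over to real responses. Let the loss be $\psi(|a-y|)$, with $\psi$ continuous, nondecreasing, and zero at zero, and measure total losses in units of $\psi(1)$. If the best expert loses $L$, their deterministic proper rule loses at most
\begin{equation}\label{eq:GQ}
 L+O\bigl(\sqrt{L\log M}+\log M\bigr).
\end{equation}
The constant does not depend on $\psi$, and the order of the excess is optimal even for randomized rules. Their experts are \emph{static}, meaning that all predictions are fixed before any response is seen. Randomized rules need no such restriction. Exponential weights give \eqref{eq:GQ} for \emph{sequential} experts, whose predictions depend on earlier responses~\cite{CBL}. Such experts arise when one selects among online algorithms, and in reductions from infinite classes to finitely many experts, such as that of Hanneke et al.~\cite{HMRST}.

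The general problem of derandomizing LOO rules has been studied in auction design, where the price offered to a bidder may depend only on the other bids. Aggarwal et al.~\cite{AFG} connected it to hat guessing and used integral flows. For the zero--one loss on finitely many labels, flows round any randomized rule at the cost of one mistake, so \eqref{eq:GQ} does extend to sequential experts in that case. Ben-Zwi, Newman, and Wolfovitz~\cite{BNW} used the local lemma to round auctions with $h$ bid values, with an additive loss of $\widetilde O(\sqrt n)$ in units of the largest bid. That bound depends on the number of possible values, whereas \eqref{eq:GQ} has no such dependence.

We ask whether \eqref{eq:GQ} extends to sequential experts and real responses. It does not. Uniformly over $\psi$, the best possible coefficient on $L$ is two, which is already attained without looking at any later response. We then determine where the failure sets in. For the capped absolute loss $\psi(t)=\min\{t,\tau\}$, the nonconvex example of~\cite{GQ}, we prove that the minimax total excess is at least of order
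\[
 \sqrt{L\log M}+\log M+\min\Bigl\{L,\ \log\log\frac{16}{\tau}\Bigr\},
\]
up to the trivial cap $n$. A matching rule exists whenever $L\ge n^{3/4}$ or $M\ge n^{1/16}$. In the remaining range our upper bound has $Mn$ in place of $M$. For a loss with a ramp of slope $\Lambda$, we prove the exponentially larger lower bound $\min\{n,\log\Lambda\}$. For absolute and squared loss, the worst-case rate of~\cite{GQ} remains valid.

The lower bounds use the low-order digits of the responses to conceal the later forecasts from each fold. The concealment is measured on cylinder intersections, as in Babai, Nisan, and Szegedy~\cite{BNS}. It is followed by the density argument of Erd\H{o}s~\cite{erdos}, or by a random choice of scale like that of Drucker~\cite{drucker}. The upper bound treats the possible values of the missing response as bins in a balanced allocation. Its double logarithm comes from the layered induction of Azar, Broder, Karlin, and Upfal~\cite{ABKU}; see also Ajtai et al.~\cite{ajtai}. To remove a factor $\sqrt{\log n}$, we adapt the self-balancing walk of Alweiss, Liu, and Sawhney~\cite{ALS}.

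\section{Problem setup}

\subsection{Settings and notations}

Let $n,M\ge2$. A class $\F$ is a list of $M$ sequential experts, with repetitions allowed. Expert $a$ consists of Borel maps $f^{(a)}_i:[0,1]^{i-1}\to[0,1]$ for $i\in[n]$, and it predicts $f^{(a)}_i(y_{<i})$ at coordinate $i$ of a sample $y\in[0,1]^n$. A deterministic rule $A$ consists of Borel maps $A_i(y_{-i})\in[0,1]$. It is \emph{proper} if always
\[
 A_i(y_{-i})\in\{f^{(1)}_i(y_{<i}),\ldots,f^{(M)}_i(y_{<i})\}.
\]
When all the maps $f^{(a)}_i$ are constant, this is the model of~\cite{GQ}.

As there, $\psi:[0,1]\to[0,1]$ is \emph{admissible} if it is continuous and nondecreasing, $\psi(0)=0$, and $B=\psi(1)>0$. We say that $\psi$ has \emph{slope at most $\Lambda$} if $\psi/B$ is $\Lambda$-Lipschitz, which forces $\Lambda\ge1$. For $0<\tau\le1$, the capped loss $\psi_\tau(t)=\min\{t,\tau\}$ has slope $1/\tau$. We work with the normalized total losses
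\[
 L_n(A)=\frac1B\sum_{i=1}^n\psi\bigl(|A_i(y_{-i})-y_i|\bigr),\qquad
 L_n^*=\frac1B\min_{a\in[M]}\sum_{i=1}^n\psi\bigl(|f_i^{(a)}(y_{<i})-y_i|\bigr).
\]
For $0\le L\le n$, put
\[
 \RR(n,M,\psi,L)=\sup_{\F}\ \inf_{A\ \mathrm{deterministic,\ proper}}\
 \sup_{y:\ L_n^*\le L}\bigl(L_n(A)-L_n^*\bigr).
\]
Multiplication by $B/n$ converts $\RR$ into an average excess loss. Logarithms without a base are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

We use two known results. The lower bound for static experts in~\cite[Theorem~2.3]{GQ} gives, for every admissible $\psi$,
\begin{equation}\label{eq:static}
 \RR(n,M,\psi,L)\ge c\min\{n,\sqrt{L\log M}+\log M\}.
\end{equation}
Exponential weights with an adaptive learning rate~\cite{ACG,deRooij} produce probability vectors $p_i$ on $[M]$, each a Borel function of the preceding loss vectors, such that every sequence $\ell_1,\ldots,\ell_n\in[0,1]^M$ satisfies
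\begin{equation}\label{eq:hedge}
 \sum_{i,a}p_{i,a}\ell_{i,a}\le \ell^*+C\bigl(\sqrt{\ell^*\log M}+\log M\bigr),
 \qquad \ell^*=\min_a\sum_i\ell_{i,a}.
\end{equation}
Drawing an expert from $p_i$ therefore attains the order in \eqref{eq:static} in expectation, even for sequential experts. Every additional term below is due to determinism.

\subsection{Main results}

The first theorem gives the minimax rate for the capped absolute loss.

\begin{theorem}[Capped absolute loss]\label{thm:cap}
Let $0<\tau\le1$ and $0\le L\le n$, and put
\[
 \Phi(M)=\min\Bigl\{n,\ \sqrt{L\log M}+\log M+\min\bigl\{L,\log\log(16/\tau)\bigr\}\Bigr\}.
\]
Then $c\,\Phi(M)\le\RR(n,M,\psi_\tau,L)\le C\,\Phi(Mn)$. If $L\ge n^{3/4}$ or $M\ge n^{1/16}$, then $\RR(n,M,\psi_\tau,L)\asymp\Phi(M)$. In particular, for all $n,M,\tau$,
\[
 \RR(n,M,\psi_\tau,n)\asymp\min\bigl\{n,\ \sqrt{n\log M}+\log\log(16/\tau)\bigr\}.
\]
\end{theorem}

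The second theorem concerns the whole family of admissible losses.

\begin{theorem}[General admissible losses]\label{thm:gen}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For all $0\le L\le n$, we have $\sup_{\psi}\RR(n,M,\psi,L)\asymp\min\{n,L+\log M\}$.
\item With the supremum restricted to losses of slope at most $\Lambda$,
\[
 c\min\{n,\sqrt{n\log M}+\log\Lambda\}\le\sup_\psi\RR(n,M,\psi,n)\le C\sqrt{n\log(M\Lambda)}.
\]
If $\Lambda\le n^{1/4}$, the upper bound improves to $C\sqrt{n\log M}$.
\item For every positive sequence $\varepsilon_n\to0$ there is one admissible $\psi$ with $\RR(n,2,\psi,n)\ge\varepsilon_n n$ for all large $n$.
\end{enumerate}
\end{theorem}

The new lower bounds come from the following examples.

\begin{theorem}[Two experts force a factor two]\label{thm:two}
Let $1\le m\le n-1$ and $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\psi=\psi_\tau$ with $\tau\le2^{-2^m}/3$. There are two sequential experts such that every deterministic rule, proper or not, has a sample with $L_n(A)\ge m$ and $L_n^*\le m/2+\eta$.
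\item Let $\psi(t)=\min\{1,\max\{0,\frac12+\Lambda(t-\frac14)\}\}$ with $\Lambda\ge2^{12m+3}$. There are two sequential experts such that every deterministic proper rule has a sample with $L_n(A)\ge m$ and $L_n^*\le m/2$.
\end{enumerate}
\end{theorem}

In both parts the experts are fixed before the rule is chosen, and the rule knows them.

\subsection{Proof architecture}

Both directions pass through a finite game in which a player sees all later labels but none of the later advice. In Section~\ref{sec:hide} we show that sequential experts can impose this game on any deterministic rule, and we prove two lower bounds for it. In Section~\ref{sec:round} we round randomized strategies of the game. In Section~\ref{sec:proof} we return to real labels and prove the three theorems. Section~\ref{sec:disc} discusses what remains open.

\section{Hiding the later advice}\label{sec:hide}

Fix finite nonempty sets $U$ of \emph{symbols}, $G$ of \emph{cards}, and $Z$ of \emph{actions}. A symbol stands for a coarse label and a card for the advice of the experts. A \emph{play} of $m$ rounds is a pair $(g,u)\in G^m\times U^m$. A \emph{strategy} is a family of maps
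\[
 \sigma_i(g_{\le i};u_{-i})\in Z,\qquad i\in[m].
\]

We will attach a \emph{tag} $t_i\in[T]$ to each label and let the tags before round $i$ determine the card $g_i$. A LOO rule sees all tags but one. The next lemma shows that it gains nothing from them.

\begin{lemma}[Hiding]\label{lem:hide}
For all $U,G,Z,m$ there are an integer $T$ and maps $\gamma_i:[T]^i\to G$, $i\in[m]$, with the following property. Let $a_i(u,t)\in Z$ be arbitrary functions of $u\in U^m$ and $t=(t_0,\ldots,t_m)\in[T]^{m+1}$ such that $a_i$ depends on neither $u_i$ nor $t_i$. Then there is a strategy $\sigma$ such that, for every $g\in G^m$, some $t$ satisfies
\[
 \gamma_i(t_0,\ldots,t_{i-1})=g_i,\qquad a_i(u,t)=\sigma_i(g_{\le i};u_{-i})
 \qquad\text{for all }i\in[m],\ u\in U^m.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the finite set of maps $U^{m-1}\to Z$, so that $a_i(\cdot,t)\in\mathcal A$. Put $\rho=1/(2|G||\mathcal A|)$ and $\varepsilon=\rho^m/(2|G|)$.

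A \emph{cylinder intersection} in $[T]^i$ is a set $Q=Q_0\cap\dots\cap Q_{i-1}$ in which membership in $Q_j$ does not depend on $t_j$. There are at most $2^{iT^{i-1}}$ such sets. Choose the values of $\gamma_i$ independently and uniformly. By Hoeffding's inequality, for given $Q$ and $g\in G$ the bound
\begin{equation}\label{eq:cyl}
 |Q\cap\gamma_i^{-1}(g)|\ge |Q|/|G|-\varepsilon T^i
\end{equation}
fails with probability at most $\exp(-2\varepsilon^2T^i)$. For large $T$, a union bound gives maps $\gamma_i$ that satisfy \eqref{eq:cyl} for all $i,Q,g$. Fix them.

Given the functions $a_i$, we choose $\sigma_i(g_{\le i};\cdot)\in\mathcal A$ by induction on $i$ so that each set
\[
 P(g_{\le i})=\bigl\{t:\ \gamma_j(t_0,\ldots,t_{j-1})=g_j\ \text{and}\
 a_j(\cdot,t)=\sigma_j(g_{\le j};\cdot)\ \text{for all }j\le i\bigr\}
\]
has density at least $\rho^i$ in $[T]^{m+1}$. This is trivial for $i=0$. For the inductive step, fix $t_i,\ldots,t_m$. For $1\le j<i$, neither of the two conditions with index $j$ involves $t_j$. Hence the resulting slice of $P(g_{<i})$ is a cylinder intersection in $(t_0,\ldots,t_{i-1})$. Apply \eqref{eq:cyl} and average over $t_i,\ldots,t_m$. For every $g_i$, the part of $P(g_{<i})$ on which $\gamma_i=g_i$ has density at least
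\[
 \rho^{i-1}/|G|-\varepsilon\ge\rho^{i-1}/(2|G|).
\]
Let $\sigma_i(g_{\le i};\cdot)$ be a most frequent value of $a_i(\cdot,t)$ on this part. Then $P(g_{\le i})$ has density at least $\rho^i$. In particular, every set $P(g_{\le m})$ is nonempty.
\end{proof}

We apply the lemma to two games. In the first, a card names two symbols and the player guesses which one occurs. In the second, a card is a threshold and the player guesses on which side of it the symbol lies.

\begin{lemma}[All guesses can fail]\label{lem:fail}
Let $U=\{0,\ldots,K-1\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $K=2^{2^m}$, let $G$ be the set of ordered pairs of distinct symbols, and let $Z=U$. Every strategy has a play in which, for all $i\in[m]$, the symbol $u_i$ is an entry of $g_i$ and $\sigma_i\ne u_i$.
\item Let $K=2^{12m}$, $G=\{1,\ldots,K-1\}$, and $Z=\{0,1\}$. Every strategy has a play in which $\sigma_i\ne\mathbf 1\{u_i\ge g_i\}$ for all $i\in[m]$.
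\end{enumerate}
\end{lemma}

\begin{proof}
We choose $g_1,u_1,g_2,u_2,\ldots$ in this order. After $i$ rounds, let $E_i\subseteq U^{m-i}$ be the set of continuations of $u_{\le i}$ on which the first $i$ guesses are all wrong, and let $\alpha_i$ be its density. This set is well defined because those guesses do not use later cards. We have $\alpha_0=1$, and it suffices to arrange $\alpha_m>0$. At step $i$, write $\alpha=\alpha_{i-1}$, let $s$ be uniform on $U^{m-i}$, and put $E^s=\{v\in U:(v,s)\in E_{i-1}\}$.

\medskip\noindent
\textbf{Part (a).} We maintain $\alpha_i\ge4^{1-2^i}$. For $i\le m$ the inductive hypothesis gives $\alpha K\ge4$. If $(v,v')$ is uniform on $G$, then by Jensen's inequality
\[
 \PP(v,v'\in E^s)=\frac{\E\,|E^s|(|E^s|-1)}{K(K-1)}\ge\alpha^2-\frac{\alpha}{K}\ge\frac{\alpha^2}{2}.
\]
Fix a card $g_i=(v,v')$ for which $v,v'\in E^s$ on a set of $s$ of density at least $\alpha^2/2$. The guess $\sigma_i$ is now a function of $s$ alone. One of $v,v'$ differs from it on at least half of this set, and we take that symbol as $u_i$. Then $\alpha_i\ge\alpha^2/4\ge4^{1-2^i}$.

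\medskip\noindent
\textbf{Part (b).} We maintain $\alpha_i\ge4^{-i}$. Put $d=12m$. Choose a level $l$ uniformly from $\{0,\ldots,d-1\}$, and then choose uniformly one of the $2^l$ dyadic intervals $I\subseteq U$ of length $2^{d-l}$. Let $x_0,x_1$ be the densities of $E^s$ in the left and right halves of $I$, and let $x=(x_0+x_1)/2$. Thus $\E x=\alpha$. With $\varphi(x)=x\log x$ and $\varphi(0)=0$, put
\[
 J=\tfrac12\bigl(\varphi(x_0)+\varphi(x_1)\bigr)-\varphi(x).
\]
For $x>0$, the ratio $J/x$ is the relative entropy of a coin of bias $x_0/(2x)$ with respect to a fair coin. Pinsker's inequality therefore gives $(x_0-x)^2\le2xJ$. The averages of $J$ telescope over the levels, and $\varphi$ vanishes at the densities $0$ and $1$ of single symbols. Hence, by convexity of $\varphi$,
\[
 \E J=-\frac1d\,\E\,\varphi(|E^s|/K)\le\frac{\alpha\log(1/\alpha)}{d}\le\frac{\alpha\log4}{12}\le\frac\alpha8.
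\]
By Cauchy--Schwarz, $\E|x_0-x|\le\sqrt{2\,\E x\,\E J}\le\alpha/2$. Since $\min\{x_0,x_1\}=x-|x_0-x|$, some interval $I$ has $\E_s\min\{x_0,x_1\}\ge\alpha/2$.

Let $g_i$ be the first symbol of the right half of this $I$. For every $s$, the guess is wrong on one entire half of $I$. Thus, for $u_i$ uniform on $I$, the expectation of $\alpha_i$ is at least $\frac12\E_s\min\{x_0,x_1\}\ge\alpha/4$. Choose $u_i$ with $\alpha_i\ge\alpha/4$.
\end{proof}

\section{Rounding by balanced allocation}\label{sec:round}

Now let the game have $n$ rounds and actions $Z=[M]$, with costs $\ell(g,a,u)\in[0,1]$. A symbol $u$ is \emph{active} for a card $g$ if $\ell(g,a,u)$ is not the same for all $a$. Suppose we are given probability vectors $p_i=p_i(g_{\le i},u_{<i})$ on $[M]$. On a play, write
\[
 h_i=\sum_ap_{i,a}\,\ell(g_i,a,u_i),\qquad H_i=\sum_{j\le i}h_j.
\]
The next lemma rounds these vectors at a cost governed by the number of active symbols. The total number of symbols enters only through a double logarithm.

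\begin{lemma}[Rounding]\label{lem:round}
Suppose that every card has at most $q$ active symbols, where $q\ge1$. Put
\[
 \lambda=\log(16nq^2M),\qquad k=\bigl\lceil\log_2\log_2\bigl(2(|G||U|)^n\bigr)\bigr\rceil.
\]
For each of the two choices of thresholds
\[
 b_i=3\sqrt{\lambda H_i}+3\lambda\qquad\text{and}\qquad b_i=b=128\sqrt q\,\lambda^{3/2},
\]
there is a strategy with $\sum_{i=1}^n\ell(g_i,\sigma_i,u_i)\le H_n+b_n+k$ on every play.
\end{lemma}

\begin{proof}
We draw the table of a strategy at random and show that it succeeds on all plays with positive probability. Put $\beta=e^{-\lambda}\le1/(32nq^2)$.

\paragraph{Step one. Build a random strategy.}
Every entry $(i,g_{\le i},u_{-i})$ of the table receives an independent random seed, and the entries are filled in order of $i$. For a history $(g_{\le i},u_{\le i})$ and a continuation $s\in U^{n-i}$, define the \emph{debt}
\[
 D_i(s)=\sum_{j\le i}\bigl(\ell(g_j,\sigma_j,u_j)-h_j\bigr),
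\]
where the actions are those taken on the string $(u_{\le i},s)$. In particular $D_0=0$.

Consider the entry of round $i$ with cards $g_{\le i}$, earlier symbols $u_{<i}$, and later symbols $s$. For each symbol $u$ that is active for $g_i$, put
\[
 X_u=D_{i-1}(u,s),\qquad v_a(u)=\ell(g_i,a,u)-\sum_{a'}p_{i,a'}\ell(g_i,a',u).
\]
If some $X_u$ exceeds $b_{i-1}$, take the first $u$ that maximizes $X_u$ and \emph{rescue} it, by playing the first action with $v_a(u)\le0$. Otherwise draw the action from an \emph{ordinary law}, specified below, which depends only on $g_{\le i}$, $u_{<i}$, and the numbers $X_u$.

For a fixed history, the variables $D_i(s)$, $s\in U^{n-i}$, are independent and identically distributed. Indeed, $D_i(s)$ is one fixed function of $(D_{i-1}(u,s))_{u\in U}$ and a new seed, and different $s$ use disjoint inputs. The assertion follows by induction.

From now on fix a play, and write $D_i=D_i(u_{>i})$ and $\Delta_i=D_i-D_{i-1}\in[-1,1]$. If $u_i$ is inactive, then $\Delta_i=0$. If it is active, then $\Delta_i=v_{\sigma_i}(u_i)$ and $X_{u_i}=D_{i-1}$, while the other $X_u$ are independent copies of $D_{i-1}$. In Steps three and four we choose the ordinary law so that
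\begin{equation}\label{eq:base}
 \PP(D_i>b_i)\le\beta\qquad(0\le i\le n).
\end{equation}

\paragraph{Step two. Square the failure probability.}
Assume \eqref{eq:base}, and put $\pi_r=\max_i\PP(D_i>b_i+r)$ for integers $r\ge0$. Suppose that $D_j>b_j+r+1$ for some $j$, and take the first such $j$. The thresholds are nondecreasing, so $\Delta_j>0$ and $D_{j-1}>b_{j-1}+r$. Thus $u_j$ was active and a rescue took place in round $j$. Since $\Delta_j>0$, the rescued symbol $u$ was different from $u_j$, and it had $X_u\ge D_{j-1}>b_{j-1}+r$. By independence and a union bound over $j$ and $u$,
\[
 \pi_{r+1}\le nq\,\pi_r^2.
\]
As $nq\pi_0\le1/2$, we obtain $\pi_k\le2^{-2^k}\le\frac12(|G||U|)^{-n}$. A union bound over all plays proves the lemma.

\paragraph{Step three. The first thresholds.}
Take $p_i$ as the ordinary law, and suppose that \eqref{eq:base} holds at all indices below $i$. Consider a round $j\le i$ with $u_j$ active. The event that some other $X_u$ exceeds $b_{j-1}$ is independent of $D_{j-1}$ and has probability at most $q\beta$. Outside this event, either $u_j$ is rescued and $\Delta_j\le0$, or the action is drawn from $p_j$. In the latter case $\Delta_j$ has mean zero and variance at most $h_j$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
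\[
 \E[e^{\theta\Delta_j}\mid D_{j-1}]\le1+\theta^2h_j+2q\beta\le\exp(\theta^2h_j+1/n),\qquad0<\theta\le1.
\]
This also holds when $u_j$ is inactive. Therefore $\PP(D_i>b_i)\le\exp(1+\theta^2H_i-\theta b_i)$. Take $\theta=1$ if $H_i\le\lambda$ and $\theta=\sqrt{\lambda/H_i}$ otherwise. The exponent is then at most $1-2\lambda\le-\lambda$, which completes the induction.

\paragraph{Step four. The constant threshold.}
Put
\[
 \kappa=\frac1{4b\sqrt{q\lambda}},\qquad\theta=\frac{\kappa b}{8},
 \qquad\text{so that }2\kappa b\le\tfrac12\text{ and }\theta b=4\lambda.
\]
Let $\chi$ be the projection onto $[-b,b]$. In round $i$, let $\mu$ be the common mean of the variables $\chi(X_u)$. This number is determined by the history. Set
\[
 w_a=\kappa\sum_{u\ \mathrm{active}}v_a(u)\bigl(\chi(X_u)-\mu\bigr).
\]
Then $\sum_ap_{i,a}w_a=0$ and $|w_a|\le q/2$. The ordinary law gives action $a$ probability $p_{i,a}(1-w_a)$ if $\max_a|w_a|\le1$, and probability $p_{i,a}$ otherwise.

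We prove the stronger bound $\PP(|D_i|>b)\le\beta$ by induction. Suppose that it holds below $i$, and consider a round $j\le i$ with $u_j$ active. Abbreviate
\[
 x=D_{j-1},\quad Y=\chi(x)-\mu,\quad v_a=v_a(u_j),\quad p_a=p_{j,a},\quad V=\sum_ap_av_a^2.
\]
We have $|\kappa v_aY|\le1/2$. The remainder $w_a'=w_a-\kappa v_aY$ is independent of $x$. It is a sum of at most $q$ independent centered terms, each confined to an interval of length $2\kappa b$. Hoeffding's inequality gives $\PP(|w'_a|>1/2)\le2e^{-2\lambda}$. Let $\mathcal B$ be the event that $\max_a|w_a'|>1/2$ or that $X_u>b$ for some active $u\ne u_j$. It is independent of $x$, and
\[
 \PP(\mathcal B)\le2M\beta^2+q\beta\le2q\beta.
\]

Let $x\le b$ and $F:[M]\to[-2,2]$. Outside $\mathcal B$, the mean of $F(\sigma_j)$ given all the $X_u$ equals $\sum_ap_a(1-w_a)F(a)$. On $\mathcal B$ these two quantities differ by at most $4+q\le5q$. Since $\E w_a'=0$, it follows that
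\begin{equation}\label{eq:compare}
 \Bigl|\E[F(\sigma_j)\mid x]-\sum_ap_a(1-\kappa v_aY)F(a)\Bigr|\le10q^2\beta\le\frac1{3n}
 \qquad(x\le b).
\end{equation}

We first bound $\mu$. With $F(a)=v_a$, inequality \eqref{eq:compare} says that $\E[\Delta_j\mid x]$ is within $1/(3n)$ of $-\kappa VY$. On the event $x>b$, of probability at most $\beta$, the two are within $2$ of each other. As $\E Y=0$, we get $|\E\Delta_j|\le1/(3n)+2\beta\le1/(2n)$. Hence $|\E D_j|\le1/2$ for all $j\le i$. Since $|D_{j-1}|\le n$, every round $j\le i$ has $|\mu|\le1/2+n\beta\le1$.

Next fix a sign $\epsilon\in\{-1,1\}$. We claim that
\begin{equation}\label{eq:drift}
 \E[e^{\epsilon\theta\Delta_j}\mid x]\le1+1/n\qquad\text{whenever }\epsilon x>b/2.
\end{equation}
If $x>b$, then $\epsilon=1$ and $u_j$ is rescued outside $\mathcal B$, so the left side is at most $1+4q\beta\le1+1/n$. If $x\le b$, apply \eqref{eq:compare} to $F(a)=e^{\epsilon\theta v_a}-1\le\epsilon\theta v_a+\theta^2v_a^2$. The weights $p_a(1-\kappa v_aY)$ lie in $[0,2p_a]$, and $\epsilon Y\ge b/2-1\ge b/4$. Therefore
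\[
 \sum_ap_a(1-\kappa v_aY)F(a)\le-\theta\kappa\,\epsilon Y\,V+2\theta^2V\le\theta V(2\theta-\kappa b/4)=0,
\]
which proves \eqref{eq:drift}. When $\epsilon x\le b/2$, we simply have $e^{\epsilon\theta D_j}\le2e^{2\lambda}$. Thus in every round $j\le i$, active or not,
\[
 \E e^{\epsilon\theta D_j}\le(1+1/n)\,\E e^{\epsilon\theta D_{j-1}}+2e^{2\lambda}.
\]
Iterating gives $\E e^{\epsilon\theta D_i}\le9ne^{2\lambda}$. By Markov's inequality for both signs,
$\PP(|D_i|>b)\le18ne^{-2\lambda}\le\beta$. This completes the induction.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\subsection{The two experts}\label{sec:two}

We first prove Theorem~\ref{thm:two}. In this subsection the coordinates are numbered $0,\ldots,n-1$. Take $U,G,Z$ from the corresponding part of Lemma~\ref{lem:fail}, and take $T$ and the maps $\gamma_i$ from Lemma~\ref{lem:hide}. Below we choose a \emph{center} $z_u$ for each symbol $u$, and a number $\zeta>0$ smaller than the spacing of the centers. The pair $(u,t)$ is encoded as the sample
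\[
 y_0=\zeta t_0/T,\qquad y_i=z_{u_i}+\zeta t_i/T\quad(1\le i\le m),\qquad y_i=0\quad(i>m).
\]
At a coordinate $i\in[m]$, the two experts read the tags from $y_{<i}$, compute the card $\gamma_i(t_0,\ldots,t_{i-1})$, and predict as specified below. At all other coordinates, and on prefixes that are not of this form, both predict zero.

\paragraph{The capped loss.}
Put $z_u=u/K$ and let $\zeta\le1/(6K)$. On the card $(v,v')$ the experts predict $z_v$ and $z_{v'}$. Given a deterministic rule $A$, let $a_i(u,t)$ be the first symbol whose center is nearest to $A_i(y_{-i})$. It depends on neither $u_i$ nor $t_i$. Lemma~\ref{lem:hide} gives a strategy, Lemma~\ref{lem:fail}(a) gives a play $(g,u)$ on which that strategy always fails, and Lemma~\ref{lem:hide} gives tags $t$ that realize this play.

On the resulting sample we have $a_i\ne u_i$, so $|A_i(y_{-i})-z_{u_i}|\ge1/(2K)$. Hence
\begin{equation}\label{eq:far}
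 |A_i(y_{-i})-y_i|\ge\frac1{3K}\qquad(1\le i\le m).
\end{equation}
For $\tau\le1/(3K)$ this gives $L_n(A)\ge m$. At each of these $m$ coordinates one expert is within $\zeta$ of the label, and at coordinate $0$ both are. Let $W\le m$ be the sum over $i\in[m]$ of the normalized loss of the other expert. Averaging over the two experts gives
\begin{equation}\label{eq:half}
 L_n^*\le\frac W2+\frac{(m+2)\psi(\zeta)}{2B}.
\end{equation}
Part (a) follows by taking $\zeta$ small.

We record what the same construction gives for an arbitrary admissible $\psi$. By \eqref{eq:far}, a proper rule follows the wrong expert at all $m$ coordinates, so $L_n(A)\ge W\ge m\psi(1/(3K))/B$. Take $m=n-1$, for which $1/(3K)\ge2^{-2^n}$, and let $\zeta\to0$ in \eqref{eq:half}. We obtain
\begin{equation}\label{eq:anyloss}
 \RR(n,2,\psi,n)\ge\frac{n\,\psi(2^{-2^n})}{4B}.
\end{equation}

\paragraph{The ramp loss.}
Put $z_u=\frac38+\frac{u+1/2}{4K}$ and $\zeta=1/(16K)$. On the card $g$ the experts predict $\omega_g-\frac14$ and $\omega_g+\frac14$, where $\omega_g=\frac38+\frac g{4K}$. At a coordinate $i\in[m]$ with card $g$ we have $\zeta\le|y_i-\omega_g|\le\frac14$, and $y_i>\omega_g$ exactly when $u_i\ge g$. The expert on the same side of $\omega_g$ as $y_i$ is therefore within $\frac14-\zeta$ of $y_i$, and the other is at distance at least $\frac14+\zeta$. The assumption $\Lambda\ge8K$ means that $\zeta\ge1/(2\Lambda)$, so their losses are $0$ and $1$. Both experts have zero loss at the other coordinates. Thus $L_n^*\le m/2$ on every encoded sample.

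Given a deterministic proper rule, let $a_i(u,t)$ be $1$ if the rule takes the larger prediction and $0$ otherwise. Lemmas~\ref{lem:hide} and~\ref{lem:fail}(b) give a sample on which it takes the prediction of loss $1$ at all $m$ coordinates. This proves part (b). \qed

\subsection{Deterministic rules}

\paragraph{The weighted median.}
Let the rule predict the least weighted median of the experts' predictions under the weights $p_i$ of \eqref{eq:hedge}. As noted in~\cite[Section~5.1]{GQ}, at least half of the weight is at least as far from the label as the median is. The median therefore loses at most twice the weighted average, and
\begin{equation}\label{eq:median}
 L_n(A)\le2L_n^*+C\bigl(\sqrt{L_n^*\log M}+\log M\bigr),
 \qquad\text{so}\qquad \RR(n,M,\psi,L)\le C(L+\log M).
\end{equation}
In particular, the factor two in Theorem~\ref{thm:two} is the largest possible as $m\to\infty$.

\paragraph{The rounded rule.}
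Let $\psi$ have slope at most $\Lambda$, let $1/n\le\varepsilon\le1$, and put $N=\lceil\Lambda/\varepsilon\rceil$. Take
\[
 U=\{0,1/N,\ldots,1\},\qquad G=U^M,\qquad\ell(g,a,u)=\psi(|g(a)-u|)/B.
\]
Round the labels and the experts' predictions down to $U$. A sample then determines a play, and each normalized loss changes by at most $\varepsilon$. Let $p_i$ be the weights of \eqref{eq:hedge} for the rounded losses, and take a strategy from Lemma~\ref{lem:round}. At coordinate $i$, the rule outputs the unrounded prediction of expert $\sigma_i(g_{\le i};u_{-i})$. The cards $g_{\le i}$ are Borel functions of $y_{<i}$, so this is a deterministic proper rule.

Suppose that $L_n^*\le L$. The best rounded loss is at most $L_n^*+n\varepsilon$, so \eqref{eq:hedge} gives
\[
 H_n\le L_n^*+C\bigl(\sqrt{L\log M}+\log M+n\varepsilon\bigr).
\]
The rule loses at most $H_n+b_n+k+n\varepsilon$. Moreover, $\sqrt{\lambda H_n}\le C(\sqrt{L\lambda}+\lambda+n\varepsilon)$. Since $|G||U|=(N+1)^{M+1}$ and $N\le2\Lambda n$, we also have $k\le C(\lambda+\log\log(16\Lambda))$. Using the better of the two choices of thresholds, we conclude that
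\begin{equation}\label{eq:upper}
 \RR(n,M,\psi,L)\le C\Bigl(\sqrt{L\log M}+n\varepsilon+\log\log(16\Lambda)
 +\min\bigl\{\sqrt{L\lambda}+\lambda,\ \sqrt q\,\lambda^{3/2}\bigr\}\Bigr).
\end{equation}
Here $q\ge1$ is any bound on the number of active symbols, and $\lambda=\log(16nq^2M)$.

\subsection{Complete proof}

We use the trivial bound $\RR\le n$ without further comment. Lower bounds for two experts apply to all $M$ by repeating an expert.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $m$ be the largest positive integer with $m\le\min\{n-1,L\}$ and $\tau\le2^{-2^m}/3$, and let $m=0$ if there is none. Then $m\ge\min\{L,\log\log(16/\tau)\}-C$. If $m\ge1$, Theorem~\ref{thm:two}(a) with $\eta=1/6$ gives samples with $L_n^*\le m\le L$ and excess at least $m/3$. Combine this with \eqref{eq:static}, whose right side is at least a positive constant. The result is $\RR\ge c\,\Phi(M)$.

For the upper bound we have $\Lambda=1/\tau$. A symbol can be active only if it is within $\tau$ of one of the $M$ rounded predictions. There are at most $M(2\tau N+1)\le5M/\varepsilon$ such symbols, so we may take $q=5M/\varepsilon$, independently of $\tau$. With $\varepsilon=1/n$ we have $\lambda\le C\log(Mn)$, and \eqref{eq:upper} gives
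\[
 \RR\le C\bigl(\sqrt{L\log(Mn)}+\log(Mn)+\log\log(16/\tau)\bigr).
\]
Together with \eqref{eq:median}, this proves $\RR\le C\,\Phi(Mn)$. If $M\ge n^{1/16}$, then $\Phi(Mn)\le17\,\Phi(M)$.

It remains to treat $M<n^{1/16}$ and $L\ge n^{3/4}$. Take $\varepsilon=n^{-5/8}$, so that $q\le5n^{11/16}$ and $\lambda\le C\log n$. Then
\[
 n\varepsilon=n^{3/8}\le\sqrt L,\qquad
 \sqrt q\,\lambda^{3/2}\le Cn^{11/32}(\log n)^{3/2}\le C\sqrt L.
\]
Now \eqref{eq:upper} and \eqref{eq:median} give $\RR\le C\,\Phi(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In (i), the upper bound is \eqref{eq:median}, and the lower bound follows by letting $\tau\to0$ in Theorem~\ref{thm:cap}.

For the lower bound in (ii), combine \eqref{eq:static} with Theorem~\ref{thm:two}(b), applied with
$m=\min\{n-1,\lfloor(\log_2\Lambda-3)/12\rfloor\}$ when this number is positive. For the upper bound, use \eqref{eq:upper} with $\varepsilon=n^{-1/2}$ and $q=|U|\le3\Lambda\sqrt n$. If $M$ and $\Lambda$ are both at most $n^{1/4}$, then $\sqrt q\,\lambda^{3/2}\le Cn^{3/8}(\log n)^{3/2}\le C\sqrt n$, and hence $\RR\le C\sqrt{n\log M}$. Otherwise $\lambda\le C\log(M\Lambda)$, and the first entry of the minimum gives $\RR\le C\sqrt{n\log(M\Lambda)}$. When $\Lambda\le n^{1/4}<M$, this is again at most $C\sqrt{n\log M}$.

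For (iii), put $\psi(0)=0$, $\psi(1)=1$, and $\psi(2^{-2^n})=\min\{1,4\sup_{j\ge n}\varepsilon_j\}$ for $n\ge2$, and interpolate linearly. This loss is admissible, and \eqref{eq:anyloss} gives the claim.
\end{proof}

\section{Discussions}\label{sec:disc}

The bound of Gao and Qian requires no regularity of the loss beyond continuity. Our results show that this uniformity relies on the experts being static. A static class lets every fold compute the advice at every other coordinate, and both constructions in~\cite{GQ} use that advice to encode the other labels. Lemma~\ref{lem:hide} withholds the later advice. The two conjectures of~\cite{GQ} concern static classes, and we do not settle them here.

Real-valued labels are also essential to Theorem~\ref{thm:two}(a). If labels and predictions were confined to the centers, the normalized loss would be the zero--one loss. A randomized rule would then distribute each fold $(i,y_{-i})$ fractionally among the samples that complete it. By integrality of flows, there would be a deterministic assignment, within the same supports, that loses less than one correct prediction on each sample. Moving the labels by an arbitrarily small $\zeta$ raises this cost from less than one to about $m/2$.

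Two questions remain. The first concerns the range left open in Theorem~\ref{thm:cap}, and the second the gap in Theorem~\ref{thm:gen}(ii).

\paragraph{Question 1 (Long samples with small loss).}
Is $\RR(n,M,\psi_\tau,L)\asymp\Phi(M)$ also when $L<n^{3/4}$ and $M<n^{1/16}$?

\paragraph{Question 2 (The worst loss of a given slope).}
What is the order of $\sup_\psi\RR(n,2,\psi,n)$ over losses of slope at most $\Lambda$? Our bounds show that it is linear in $n$ exactly when $\log\Lambda$ is at least of order $n$. For smaller slopes above $n^{1/4}$, they place it between $\sqrt n+\log\Lambda$ and $\sqrt{n\log\Lambda}$.

\end{document}
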